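\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\lab}{\mathit{lab}}
\newcommand{\suc}{\mathit{succ}}
\newcommand{\refine}{\mathit{refine}}
\newcommand{\Ot}{\widetilde{O}}

\title{Computing Crisp and G\"odel Fuzzy Bisimulations of Graphs\\ with Run-Length Encoded Columns in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
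Bisimilarity, color refinement and the greatest fuzzy bisimulation under the G\"odel semantics are computable in time near-linear in the number of edges. This is quadratic for many graphs that have short descriptions, such as processes of regular expressions, transition systems saturated by silent moves, and geometric graphs.

We show that the edges need not be visited. Suppose that the columns of the adjacency matrix are given by runs of equal entries, or equivalently, that each row is given by its differences from a reference row. We solve all three problems deterministically in time $O(N\log^3N)$, where $N$ is the size of this description and the fuzzy bisimulation is returned as a fuzzy partition. The main tool refines a partition by a union of intervals in polylogarithmic amortized time per interval.

It follows that bisimilarity of regular expressions, and weak bisimilarity of systems of bounded treewidth over a fixed alphabet, are decidable in time $O(n\log^4n)$. A Monte Carlo variant handles fuzzy silent moves in the latter systems, and also accepts a fixed number of fuzzy partitions as input relations. Bisimilarity and color refinement take Monte Carlo time $\Ot(n)$ for graphs of bounded twin-width given by $O(n)$ disjoint interval bicliques, and expected time $\Ot(n^{3/2})$ for unit disk graphs on a real RAM. If rows are run-length encoded instead of columns, bisimilarity requires time $N^{2-o(1)}$ under the Orthogonal Vectors Conjecture.
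\end{abstract}

\section{Introduction}

Bisimilarity is the standard way of saying that two states of a transition system, an automaton or a Kripke model behave alike. When edges and labels carry degrees from $[0,1]$, its role is taken by the greatest fuzzy bisimulation $Z$. The value $Z(x,x')$ measures how far $x$ and $x'$ agree on the formulas of a fuzzy modal logic~\cite{Fan}. Nguyen~\cite{Ng21} showed that, under the G\"odel semantics, $Z$ can be stored as a tree of linear size, called a \emph{fuzzy partition}, and that this tree can be built without ever listing the $n^2$ values of $Z$.

The size of the output is therefore no obstacle to subquadratic running time. The remaining obstacle is the input. A regular expression of length $n$, a sparse system with silent moves, a set of $n$ points in the plane, and a fuzzy partition itself can each describe a graph with $\Theta(n^2)$ edges. We study how to compute bisimulations directly from short descriptions.

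\subsection{Related Work}

Consider a graph with $n$ vertices and $m$ edges. Using Hopcroft's rule of processing the smaller half~\cite{Hop}, Paige and Tarjan~\cite{PT} compute bisimilarity in time $O((m+n)\log n)$. The same bound holds for its counting variant, color refinement~\cite{CC,PT}. These bounds are optimal for refinement algorithms that are charged for the edges involved in each step~\cite{BBG}.

Algorithms for fuzzy bisimulations were given by \'Ciri\'c et al.~\cite{CIJD}. For the G\"odel semantics, Nguyen and Tran~\cite{NT} obtained time $O((m+n)n)$. Nguyen~\cite{Ng21} computes the fuzzy partition in time $O((m\log l+n)\log n)$, where $l$ is the number of edge degrees. His algorithm has since been applied to nondeterministic fuzzy transition systems~\cite{Ng24} and to minimization in description logics~\cite{Ng25}.

Milner~\cite{Mil} interpreted regular expressions as processes. Kanellakis and Smolka~\cite{KS} decide their bisimilarity by building processes with $O(n^2)$ transitions, which with~\cite{PT} takes time $O(n^2\log n)$. They also reduce weak bisimilarity to bisimilarity of a saturated system. That system can have quadratic size even when the original one is a path. A nearly linear equivalence test is known for the deterministic expressions of guarded Kleene algebra with a fixed set of tests~\cite{GKAT}.

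Storing a row by its differences from another row is common in graph compression~\cite{BV}, and it speeds up matrix multiplication~\cite{BL}. Orders in which consecutive rows differ little come from range searching~\cite{CW}. They and related decompositions are used for distance problems and matrix products~\cite{DKP,TW3,BDPST}; see~\cite{DK} for a recent construction of such orders.

\subsection{Motivation and Contributions}

The algorithm of~\cite{Ng21} treats all the threshold graphs of a fuzzy graph while paying only for the differences between consecutive thresholds. We ask whether one can likewise pay only for the differences between consecutive \emph{vertices}.

To this end, we order the vertices and describe the edges by \emph{runs}. A run says that all vertices of an interval have an edge of a given label and degree to one target. The predecessors of a set then form a union of intervals, which is easy to compute. The difficulty is to use that union. The classes of the current partition need not be intervals, and a union of few intervals may meet $\Theta(n)$ classes and split just one of them. We find the split classes without inspecting the others, by a reduction to dynamic connectivity (Lemma~\ref{lem:refine}). Our results are as follows.

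\begin{enumerate}
\item From a description by runs of size $N$, the fuzzy partition of the greatest G\"odel fuzzy bisimulation is computable deterministically in time $O(N\log^3N)$. The same holds for bisimilarity and color refinement of crisp graphs (Theorems~\ref{thm:main} and~\ref{thm:count}).
\item Near-linear Monte Carlo time suffices when the edges are obtained by composing the max-min transitive closure of a fuzzy relation of bounded treewidth with arbitrary listed edges. If the closed relation is crisp, the algorithm is deterministic (Theorem~\ref{thm:closure}). This gives time $O(n\log^4n)$ for bisimilarity of regular expressions, and for weak bisimilarity under bounded treewidth and a fixed alphabet. It also allows fuzzy partitions to be used as input.
\item Randomized near-linear time suffices for bisimilarity and color refinement on graphs of bounded twin-width given by $O(n)$ disjoint interval bicliques. For graphs defined on points of $\mathbb R^\delta$ by a fixed semialgebraic relation, with $\delta\ge2$, the expected time on a real RAM is $\Ot(n^{2-1/\delta})$ (Section~\ref{sec:dense}).
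\item The direction of the runs matters. If they describe successors instead of predecessors, then no $O(N^{2-\varepsilon})$ algorithm decides bisimilarity, unless the Orthogonal Vectors Conjecture fails (Theorem~\ref{thm:lower}).
\end{enumerate}

The notation $\Ot$ hides polylogarithmic factors. We know of no earlier strongly subquadratic bound for the problem in the first item, or for the applications to regular expressions, weak bisimilarity, twin-width and unit disk graphs. On graphs that do not compress, the algorithms of~\cite{PT,Ng21} remain faster by logarithmic factors.

\subsection{Structure of the Paper}

Section~\ref{sec:prelim} recalls the necessary notions, and Section~\ref{sec:runs} defines the input format. We prove the algorithm correct on an abstract level in Section~\ref{sec:skeleton} and implement it in Section~\ref{sec:impl}. Sections~\ref{sec:closure} and~\ref{sec:dense} treat transitive closures and structured dense graphs. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:conc} concludes.

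\section{Preliminaries}\label{sec:prelim}

Unless stated otherwise, we use a RAM with words of logarithmic length. Degrees and labels are compared in constant time. A \emph{Monte Carlo} algorithm always meets its time bound and errs with probability at most $N^{-c}$ on inputs of size $N$, where $c$ is any constant fixed in advance.

\subsection{Fuzzy Bisimulations and Fuzzy Partitions}

A \emph{fuzzy graph} is a tuple $G=\langle V,E,L,\Sigma_V,\Sigma_E\rangle$ with finite sets of vertices, vertex labels and edge labels, and with functions $E:V\times\Sigma_E\times V\to[0,1]$ and $L:V\times\Sigma_V\to[0,1]$. We write $n=|V|$ and assume $n\ge2$. The graph is \emph{crisp} if all its degrees are 0 or 1. The \emph{row} of $x$ is $E(x,\cdot,\cdot)$, and the \emph{column} of $(r,y)$ is $E(\cdot,r,y)$.

Let $a\Leftrightarrow b$ be 1 if $a=b$, and $\min\{a,b\}$ otherwise. A function $Z:V\times V\to[0,1]$ is a \emph{fuzzy bisimulation} of $G$ (under the G\"odel semantics) if, for all values of the free variables,
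\begin{align}
Z(x,x')&\le\bigl(L(x,p)\Leftrightarrow L(x',p)\bigr),\label{eq:b1}\\
\min\{Z(x,x'),E(x,r,y)\}&\le\max_{y'}\min\{E(x',r,y'),Z(y,y')\},\label{eq:b2}\\
\min\{Z(x,x'),E(x',r,y')\}&\le\max_{y}\min\{E(x,r,y),Z(y,y')\}.\label{eq:b3}
\end{align}
For a crisp graph, the greatest fuzzy bisimulation is ordinary bisimilarity. Two graphs are compared by taking their disjoint union.

A \emph{fuzzy partition}~\cite{Ng21} is a rooted tree whose leaves are the classes of a partition of $V$. Every inner node has at least two children. The nodes carry degrees that increase strictly towards the leaves, and the leaves have degree 1. The tree represents the relation that maps $(x,x')$ to the degree of the lowest common ancestor of their leaves. By \emph{the fuzzy partition of $G$} we mean the one that represents the greatest fuzzy bisimulation of $G$.

\subsection{Cuts and Stable Partitions}

For $d\in[0,1)$, the \emph{cut} $G_d$ is the crisp graph that keeps the edges and labels of degree greater than $d$. For $Y\subseteq V$, put
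\[
\lab^d_p=\{x\mid L(x,p)>d\},\qquad
\pre^d_r(Y)=\{x\mid E(x,r,y)>d\text{ for some }y\in Y\}.
\]
A partition \emph{respects} a set if that set is a union of its classes. The respected sets form a Boolean algebra. A partition is \emph{$d$-stable} if it respects $\lab^d_p$ and $\pre^d_r(Y)$ for all $p$, all $r$ and all its classes $Y$. Every partition has a coarsest $d$-stable refinement. This refinement is the largest bisimulation of $G_d$ contained in the given partition, both being viewed as relations~\cite{KS,PT}.

Let $0=d_0<d_1<\dots<d_k<1$ be any sequence containing all degrees of $G$ that lie in $(0,1)$, and let $d_{k+1}=1$. Put $\bbS_{-1}=\{V\}$, and let $\bbS_i$ be the coarsest $d_i$-stable refinement of $\bbS_{i-1}$. The next lemma restates the characterization used in~\cite{Ng21}.

\begin{lemma}\label{lem:cuts}
Let $Z(x,x')=d_i$ for the least $i$ such that $\bbS_i$ separates $x$ from $x'$, and let $Z(x,x')=1$ if there is no such $i$. Then $Z$ is the greatest fuzzy bisimulation of $G$.
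\end{lemma}

\begin{proof}
Condition~\eqref{eq:b1} says that $x$ and $x'$ have the same labels in $G_d$ whenever $d<Z(x,x')$. Each of~\eqref{eq:b2} and~\eqref{eq:b3} holds iff, for every $d\in[0,1)$, the right side exceeds $d$ whenever the left side does. Hence a function $Z'$ is a fuzzy bisimulation iff $Z'_d=\{(x,x')\mid Z'(x,x')>d\}$ is a bisimulation of $G_d$ for all $d\in[0,1)$.

For $d_i\le d<d_{i+1}$, we have $G_d=G_{d_i}$, and $Z_d$ is the relation of $\bbS_i$. So $Z$ is a fuzzy bisimulation. If $Z'$ is another one, then induction on $i$ shows that $Z'_{d_i}$ is contained in the relation of $\bbS_i$. Therefore $Z'\le Z$.
\end{proof}

\section{Run Presentations}\label{sec:runs}

Throughout, $s$ is a constant. The sets of labels and the number of degrees are unrestricted.

\begin{definition}
A \emph{run presentation} of $G$ consists of
\begin{itemize}
\item at most $s$ linear orders on $V$, one of which is assigned to each edge label;
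\item a list of \emph{runs} $(I,r,y,d)$, where $I$ is an interval in the order of $r$, $y\in V$ and $d\in(0,1]$;
\item the list of \emph{label triples} $(x,p,L(x,p))$ with $L(x,p)>0$.
\end{itemize}
We require that $E(x,r,y)$ is the largest degree $d$ of a run $(I,r,y,d)$ with $x\in I$, or 0 if there is no such run. The \emph{size} $N$ is the total number of vertices, runs and label triples.
\end{definition}

An explicit list of edges is a run presentation whose intervals are singletons. At the other extreme, the runs $([1,y-1],r,y,1/y)$ for $2\le y\le n$ describe $\binom n2$ edges with $n-1$ different degrees.

\begin{example}\label{ex:small}
Let $V=\{1,\dots,5\}$, with no vertex labels and with the runs
\[
([1,2],r,3,0.4),\quad([3,4],r,1,0.4),\quad([1,4],r,5,0.7),\quad([2,3],r,5,1).
\]
The column of $(r,5)$ is $(0.7,1,1,0.7,0)$.
\end{example}

A \emph{reference encoding} of $E$ is a rooted forest on $V$ in which every vertex lists the entries where its row differs from the row of its parent. A root is compared with the zero row.

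\begin{proposition}\label{prop:ref}
A reference encoding with $D$ entries can be converted, in time $O((n+D)\log(n+D))$, into at most $2D$ runs over one order. Conversely, $R$ runs over one order yield a reference encoding with at most $2R$ entries.
\end{proposition}

\begin{proof}
List the forest in preorder, so that subtrees become intervals. Suppose that $t$ vertices list an entry of a given column. The ends of their subtrees delimit fewer than $2t$ pieces, outside which the column is zero. On each piece, the column has the value listed at the root of the innermost of these subtrees containing the piece, or 0 if none does. A scan with a stack finds these values.

Conversely, use the order as a path rooted at its first vertex. A column with $t$ runs changes its value at most $2t$ times.
\end{proof}

\section{The Skeleton of the Algorithm}\label{sec:skeleton}

Algorithm~\ref{alg} keeps partitions $\bbP$ and $\bbQ$ of $V$ such that $\bbQ$ refines $\bbP$. The operation $\refine(U)$ replaces every class $C\in\bbQ$ by the non-empty sets among $C\cap U$ and $C\setminus U$. Each proper split is recorded together with the current threshold $d_i$.

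The control structure is that of~\cite{Ng21}, which in turn extends~\cite{PT}. We formulate it so that, when a set of predecessors shrinks, only its lost part is passed to $\refine$.

\begin{algorithm}[ht]
\caption{Computing the fuzzy partition}\label{alg}
$\bbP:=\{V\}$, $\bbQ:=\{V\}$\;
\For{$i:=0$ \KwTo $k$}{
 \eIf{$i=0$}{
  \tcp{initial step}
  call $\refine(\lab^0_p)$ for all $p$, and $\refine(\pre^0_r(V))$ for all $r$\;
 }{
  \tcp{threshold step}
  call $\refine(\lab^{d_{i-1}}_p\setminus\lab^{d_i}_p)$ for all $p$\;
  call $\refine(\pre^{d_{i-1}}_r(Y)\setminus\pre^{d_i}_r(Y))$ for all $r$ and all $Y\in\bbP$\label{line:thr}\;
 }
 \While{$\bbP\ne\bbQ$}{
  \tcp{splitting step}
  choose $X\in\bbQ$ and $Y\in\bbP$ with $X\subset Y$ and $|X|\le|Y|/2$\;
  replace $Y$ in $\bbP$ by $X$ and $Y\setminus X$\;
  call $\refine(\pre^{d_i}_r(X))$ and $\refine(\pre^{d_i}_r(Y)\setminus\pre^{d_i}_r(Y\setminus X))$ for all $r$\;
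 }
}
in the binary tree of splits, contract each edge joining two splits with the same threshold\;
give the leaves degree 1 and return the tree\;
\end{algorithm}

\begin{example}
For Example~\ref{ex:small}, the thresholds are $0$, $0.4$ and $0.7$. The first round produces the classes $\{1,2,3,4\}$ and $\{5\}$. At $0.4$, the class $\{1,2,3,4\}$ loses the predecessors $[1,4]$, which splits nothing. At $0.7$, the class $\{5\}$ loses the predecessors 1 and 4. With degrees written as subscripts, the result is $\{\{\{1,4\}_1,\{2,3\}_1\}_{0.7},\{5\}_1\}_0$.
\end{example}

\begin{lemma}\label{lem:inv}
Round $i$ of Algorithm~\ref{alg} ends with $\bbP=\bbQ=\bbS_i$.
\end{lemma}

\begin{proof}
By induction, the round starts with $\bbP=\bbQ=\bbS_{i-1}$. We show that the following hold whenever the condition of the inner loop is tested:
\begin{enumerate}
\item[(a)] $\bbS_i$ refines $\bbQ$, and $\bbQ$ refines $\bbP$;
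\item[(b)] $\bbQ$ respects $\lab^{d_i}_p$ and $\pre^{d_i}_r(Y)$ for all $p$, $r$ and $Y\in\bbP$.
\end{enumerate}
If $\bbS_i$ respects a set $A$, then it respects $\pre^{d_i}_r(A)$, because $\pre^{d_i}_r$ commutes with unions. Also, $\refine(U)$ preserves (a) whenever $\bbS_i$ respects $U$. These remarks give (a) and (b) after the initial step.

In a threshold step, every argument has the form $U\setminus U'$ with $U'\subseteq U$, where $\bbS_{i-1}$ respects $U$ and $\bbS_i$ respects $U'$. Thus $\bbS_i$ respects the argument, which gives (a). After the call, $\bbQ$ respects both $U$ and $U\setminus U'$, and hence $U'$. This gives (b).

If $\bbP\ne\bbQ$, some $Y\in\bbP$ contains two classes of $\bbQ$, and the smaller one can serve as $X$. By (a), $\bbS_i$ respects $X$, $Y$ and $Y\setminus X$, so it respects all arguments of the splitting step. By (b), $\bbQ$ already respects $\pre^{d_i}_r(Y)$. After the calls it therefore respects $\pre^{d_i}_r(X)$ and $\pre^{d_i}_r(Y\setminus X)$.

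The loop terminates because $\bbP$ becomes strictly finer. At its end, $\bbQ$ is a $d_i$-stable refinement of $\bbS_{i-1}$ by (b), and it is the coarsest one by (a).
\end{proof}

\begin{theorem}\label{thm:correct}
Algorithm~\ref{alg} returns the fuzzy partition of $G$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:cuts} and~\ref{lem:inv}, the split that separates $x$ from $x'$ has threshold $Z(x,x')$, and there is no such split iff $Z(x,x')=1$. Thresholds do not decrease towards the leaves. The contractions make them strictly increasing and preserve the degrees of lowest common ancestors.
\end{proof}

\section{Implementation and Complexity Analysis}\label{sec:impl}

\subsection{Refining by a Union of Intervals}

We use two known deterministic data structures. First, a spanning forest of an initially edgeless graph on $n$ vertices can be maintained under edge insertions and deletions in amortized time $O(\log^2n)$ per update. Each update changes $O(1)$ forest edges~\cite{HLT}. Second, a dynamic forest supports the following in time $O(\log n)$ each: adding or removing an edge, testing whether two vertices are connected, finding their distance, and finding the $j$-th vertex of the path between them~\cite{AHLT}. We store parallel edges once, with a multiplicity.

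\begin{lemma}\label{lem:refine}
Fix $s$ linear orders on $V$ and start from $\bbQ=\{V\}$. Consider a sequence of calls $\refine(U)$, where each $U$ is given as the union of a non-empty list of intervals of one of the orders. If there are $K$ intervals in total, the calls can be executed online and deterministically in time $O((K+n\log n)\log^2n)$. All splits are reported, and the size and the list of elements of each class are maintained.
\end{lemma}

\begin{proof}
Number the vertices, and keep every class as a doubly linked list sorted by number. Call a pair of consecutive elements of such a list a \emph{link}. For each order, maintain an undirected multigraph $\Gamma$ on $V$ together with a spanning forest. The edges of $\Gamma$ are all the links and the $n-1$ \emph{order edges}, which join vertices consecutive in that order. Initialization takes time $O(n\log^2n)$.

Consider a call in which $U$ is given by $\kappa$ intervals, and take the graph $\Gamma$ of their order. An edge is \emph{crossing} if exactly one of its ends is in $U$. A class is split iff it contains a crossing link.

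\emph{Finding the crossing links.} Merge the intervals in time $O(\kappa\log n)$. If $U=V$, stop. Otherwise, the maximal intervals of $U$ and of $V\setminus U$ alternate in a sequence $J_1,\dots,J_t$ with $2\le t\le2\kappa+1$. Membership in $U$ can now be tested by binary search. Make the following temporary changes to $\Gamma$:
\begin{itemize}
\item for $a<t$, delete the order edge between $J_a$ and $J_{a+1}$;
\item for $a<t-1$, insert an edge between a vertex of $J_a$ and a vertex of $J_{a+2}$.
\end{itemize}
Now each of $U$ and $V\setminus U$ induces a connected subgraph, and every crossing edge is a link. Fix $u\in J_1$ and $v\in J_2$. Then $u$ and $v$ are connected in $\Gamma$ iff $\Gamma$ contains a crossing link.

While $u$ and $v$ are connected, consider the forest path between them. Its ends lie on different sides of $U$. Find its middle vertex and continue with the half whose ends lie on different sides. After time $O(\log^2n)$, a single crossing edge remains. Record this link and delete it from $\Gamma$. When $u$ and $v$ become disconnected, undo the temporary changes. All $b$ crossing links have been found in amortized time $O((\kappa+b)\log^2n)$.

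\emph{Splitting the classes.} Every vertex points to a record of its class. Group the crossing links by class, and sort each group by vertex number. Suppose that $C$ contains $b_C>0$ of them. They cut its list into $b_C+1$ segments, which lie alternately inside and outside $U$, and whose ends are now known. Join these segments into sorted lists for $C\cap U$ and $C\setminus U$ using $b_C-1$ new links. Update the links in all $s$ graphs.

Walk along the two lists in parallel until one ends. Give the vertices of that list a new class record, and let the other list keep the old record. Put $\mu=\min\{|C\cap U|,|C\setminus U|\}$. Every crossing link of $C$ has an end in the smaller part, so $b_C\le2\mu$. Hence the split costs amortized time $O(\mu\log^2n)$, including the search for its links.

A vertex lies in the smaller part of at most $\log_2n$ splits. The values $\mu$ therefore sum to at most $n\log_2n$, and the bound follows.
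\end{proof}

\subsection{Maintaining the Sets of Predecessors}

\begin{lemma}\label{lem:cover}
For $t$ intervals of an $n$-element order, there is a \emph{cover structure} that supports deleting an interval and reports, as a list of intervals, the elements that thereby leave the union. Its construction and all deletions take total time $O(t\log n)$, and fewer than $2t$ intervals are reported altogether.
\end{lemma}

\begin{proof}
The ends of the intervals cut their union into at most $\min\{2t-1,n\}$ \emph{cells}. For each cell, store the number of intervals covering it in a segment tree with range addition and minimum queries. A deletion subtracts 1 on a range. Then, as long as the minimum is 0, report a cell attaining it and set its value to $\infty$. Each cell is reported at most once.
\end{proof}

In round $i$, call a run \emph{live} if its degree exceeds $d_i$. For $Y\in\bbP$, the set $\pre^{d_i}_r(Y)$ is the union of the intervals of the live runs with label $r$ and target in $Y$. We keep these runs in a cover structure for $(Y,r)$, creating a structure only when there is a run to put into it. Each live run points to its structure, and each vertex lists the runs of which it is the target.

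Each class of $\bbP$ is stored as a doubly linked list of classes of $\bbQ$. We also list the classes of $\bbP$ that contain at least two classes of $\bbQ$. As in~\cite{PT}, this allows us to choose $X$ and $Y$, to update $\bbP$, and to register a split of $\bbQ$, each in constant time.

\subsection{Complexity Analysis}

\begin{theorem}\label{thm:main}
Given a run presentation of size $N$ of a fuzzy graph, the fuzzy partition of its greatest fuzzy bisimulation under the G\"odel semantics can be computed deterministically in time $O(N\log^3N)$. In particular, this bound holds for bisimilarity of crisp graphs.
\end{theorem}

\begin{proof}
Sort the runs and label triples by degree, and take as $d_1,\dots,d_k$ their degrees below 1. We execute Algorithm~\ref{alg}, omitting all calls with an empty argument.

In the initial step, group the runs and triples by label and build the structures for the pairs $(V,r)$. The arguments of $\refine$ are given by the runs and by singletons.

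In a threshold step, group the triples of degree $d_i$ by label and pass them as singletons. Group the runs of degree $d_i$ by structure and delete them. The cells reported by the structure of $(Y,r)$ form exactly $\pre^{d_{i-1}}_r(Y)\setminus\pre^{d_i}_r(Y)$, and we pass them in one call. For all other pairs $(Y,r)$ this difference is empty.

In a splitting step, first collect the live runs with target in $X$ and group them by label. For each label $r$ that occurs, delete its group from the structure of $(Y,r)$, which from now on serves $(Y\setminus X,r)$. Build a new structure for $(X,r)$ from the group. The intervals of the group form $\pre^{d_i}_r(X)$, and the reported cells form $\pre^{d_i}_r(Y)\setminus\pre^{d_i}_r(Y\setminus X)$. For the other labels, both sets are empty.

Whenever a vertex belongs to $X$, the size of its class in $\bbP$ is at least halved. So every run is scanned, and put into a new structure, $O(\log n)$ times. By Lemma~\ref{lem:cover}, the arguments of $\refine$ contain $K=O(N\log n)$ intervals in total. The work outside $\refine$ takes time $O(N\log n\log N)$. By Lemma~\ref{lem:refine}, the calls take time $O(N\log^3n)$. Correctness is Theorem~\ref{thm:correct}.
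\end{proof}

For a crisp graph, let $c_{r,Y}(x)$ be the number of $r$-successors of $x$ in $Y$. A partition is \emph{equitable} if it respects the vertex labels and, for every $r$ and every class $Y$, the function $c_{r,Y}$ is constant on each class. \emph{Color refinement} is the problem of computing the coarsest equitable partition.

\begin{theorem}\label{thm:count}
Given a run presentation of size $N$ of a crisp graph, color refinement can be done deterministically in time $O(N\log^3N)$.
\end{theorem}

\begin{proof}
Merge the overlapping runs of each column. If $t$ runs have label $r$ and target in $X$, then $c_{r,X}(x)$ counts those containing $x$. A sweep represents this function by at most $2t+1$ intervals on which it is constant. Calling $\refine$ on each of its level sets thus uses at most $2t+1$ intervals in total.

Run round 0 of Algorithm~\ref{alg}. In place of the predecessor sets, use the level sets of $c_{r,V}$ in the initial step and those of $c_{r,X}$ in a splitting step, skipping labels with $t=0$. Two invariants hold. First, every equitable partition refines $\bbQ$: it respects $X$ by induction, so $c_{r,X}$ is constant on its classes. Second, $c_{r,Y}$ is constant on the classes of $\bbQ$ for all $Y\in\bbP$, since $c_{r,Y\setminus X}=c_{r,Y}-c_{r,X}$. The final partition is therefore the coarsest equitable one. Again $K=O(N\log n)$.
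\end{proof}

\section{Computing Bisimulations of Transitive Closures}\label{sec:closure}

The max-min transitive closure of a fuzzy path can have $\Theta(n)$ different degrees in each of $\Theta(n)$ columns. It then has no short run presentation. To handle closures, we let the order change with the threshold.

\subsection{Moving Presentations}

\begin{definition}
A \emph{moving presentation} has at most $s$ \emph{lines}, which are linearly ordered sets of \emph{slots}. Every slot belongs to one vertex, and every edge label is assigned a line. On each line, a vertex $x$ occupies one of its slots, $\pi(x,d)$, at threshold $d\in[0,1)$. The function $\pi(x,\cdot)$ is a right-continuous step function, given by its initial value and a list of \emph{moves}. Runs now contain intervals of slots. We require that, for all $d\in[0,1)$,
\[
E(x,r,y)>d\iff\text{some run }(I,r,y,d')\text{ has }d'>d\text{ and }\pi(x,d)\in I,
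\]
where $\pi$ refers to the line of $r$. The size $N$ counts vertices, slots, moves, runs and label triples.
\end{definition}

\begin{theorem}\label{thm:moving}
Given a moving presentation of $G$ of size $N$, a Monte Carlo algorithm computes the fuzzy partition of $G$ in time $O(N\log^3N)$.
\end{theorem}

\begin{proof}
Add the thresholds of the moves to $d_1,\dots,d_k$. The occupied slots of a line define a current order on $V$. A search tree of these slots converts an interval of slots into an interval of vertices in time $O(\log N)$. A move changes $O(1)$ order edges in Lemma~\ref{lem:refine}, so it costs amortized time $O(\log^2N)$. Build the cover structures over slots. The implementation in Theorem~\ref{thm:main} then remains valid, except for line~\ref{line:thr} of Algorithm~\ref{alg}. We replace that statement as follows, treating each line of slots separately.

The \emph{signature} of $x$ is the set of cover structures that cover its current slot. It corresponds to the set of pairs $(Y,r)$ with $x\in\pre_r^d(Y)$. Let $\Lambda(x)$ be the symmetric difference of the signatures of $x$ at $d_{i-1}$ and at $d_i$. The old signature is constant on each class of $\bbQ$. Hence refining by the level sets of $\Lambda$ splits each class according to the new signature, which is exactly the effect required. Call the algorithm that does this, taking the level sets in the order of their leftmost vertices, the \emph{ideal} algorithm. It is deterministic and correct.

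To imitate it, give each cover structure an independent random string of $\beta=O(\log N)$ bits when it is created. Let $h(z)$ be the exclusive-or of the strings of the structures covering slot $z$. Maintain $h$ in a segment tree, with one range update whenever a cell is created or reported. Let $\Delta(x)$ be the exclusive-or of the strings of the members of $\Lambda(x)$.

Suppose that, at threshold $d_i$, the deletions report $a$ cells and $b$ vertices move. Cut the line at the ends of the reported cells and on both sides of the new slot of each moving vertex. Discard the unoccupied pieces. On each of the remaining $O(a+b+1)$ pieces, $\Lambda$ is constant. For a piece whose vertices did not move, $\Lambda$ consists of the structures that reported a cell containing the piece. One sweep computes $\Delta$ for all such pieces. For a moving vertex, $\Delta$ is the exclusive-or of the old value of $h$ at its old slot and the new value at its new slot. Group the pieces by $\Delta$, and call $\refine$ on the groups in the order of their leftmost vertices.

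The numbers $a+b+1$ sum to $O(N\log n)$, so the time bound is unchanged. The execution agrees with the ideal one unless, somewhere in the ideal execution, $\Lambda(x)\ne\Lambda(x')$ but $\Delta(x)=\Delta(x')$. The ideal execution does not depend on the random strings. It gives at most $sNn^2$ such events, each of probability $2^{-\beta}$. A sufficiently large $\beta=O(\log N)$ yields the required error bound.
\end{proof}

\subsection{Closures of Relations of Bounded Treewidth}

For $H:W\times W\to[0,1]$, let $H^*(u,v)$ be the maximum, over all paths from $u$ to $v$, of the least degree on the path, with $H^*(u,u)=1$. The treewidth of $H$ is that of the undirected graph of its non-zero pairs.

A \emph{closure description} consists of such a relation $H$ with $V\subseteq W$, and a list $T$ of \emph{exits} $(u,r,y,e)\in W\times\Sigma_E\times V\times(0,1]$. It defines
\[
E(x,r,y)=\max\bigl\{\min\{H^*(x,u),e\}\bigm|(u,r,y,e)\in T\bigr\},
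\]
where $\max\emptyset=0$. No restriction is placed on the exits.

\begin{lemma}\label{lem:tw}
Let $H$ have bounded treewidth, and let $\nu=|W|$. In time $O((\nu+|T|)\log^2\nu)$ one can compute a moving presentation of $E$ with one line and with size of the same order. If $H$ is crisp, one obtains a run presentation of size $O(\nu+|T|\log\nu)$.
\end{lemma}

\begin{proof}
\emph{Preparation.} Compute in linear time a rooted binary tree decomposition of $H$ with $O(\nu)$ nodes, depth $O(\log\nu)$ and bags $B_t$ of bounded size~\cite{Bod,BH}. For each $u\in W$, attach a new leaf $\ell(u)$ with bag $\{u\}$ to the highest node containing $u$. The number of children remains bounded. We use the separation property: if $t'$ is a child of $t$, then every path between a vertex occurring in the subtree of $t'$ and a vertex occurring outside that subtree meets $B_t\cap B_{t'}$.

The values of $H^*$ inside all bags are found in linear time by the usual bottom-up and top-down passes (cf.~\cite{CZ}). Each pass closes a bag transitively and hands the values on shared pairs to the next bag. If $\ell(u)$ lies in the subtree of the child $t'$ of $t$, and $b\in B_t$, then
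\begin{equation}\label{eq:sep}
H^*(u,b)=\max_{a\in B_t\cap B_{t'}}\min\{H^*(u,a),H^*(a,b)\},
\end{equation}
and symmetrically for $H^*(b,u)$. Walking up from each leaf, we obtain these values for all $u$ and all bags above $\ell(u)$ in time $O(\nu\log\nu)$.

\emph{Slots and moves.} For $x\in V$ and a node $t$ on the path from the root to $\ell(x)$, let
\[
\sigma_t(x,d)=\{b\in B_t\mid H^*(x,b)>d\}.
\]
The \emph{profile} of $x$ at $d$ is the sequence of pairs $(t,\sigma_t(x,d))$ along this path. It depends only on how $d$ compares with $O(\log\nu)$ numbers. So it is a right-continuous step function of $d$ with $O(\log\nu)$ values. Insert all profiles into a trie, in time $O(\nu\log^2\nu)$. The slots are the leaves of the trie in depth-first order, and $\pi(x,d)$ is the leaf of the profile of $x$ at $d$. Each non-root trie node $\alpha$ is named by the last pair $(t,\sigma)$ of its prefix. The slots below it form an interval $I_\alpha$.

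For a fixed $t$, only $O(\log\nu)$ trie nodes have a name $(t,\cdot)$. Indeed, by~\eqref{eq:sep}, the prefix of a profile ending at $t$ is determined by $\sigma_t(x,d)$ and by which values $H^*(a,b)$, inside the bags from the root to $t$, exceed $d$. The former has $O(1)$ possibilities. The latter does not depend on $x$ and has $O(\log\nu)$ possibilities as $d$ varies.

\emph{Runs.} Fix an exit $(u,r,y,e)$. Let $F$ consist of $\ell(u)$ and all nodes that are not on the path from the root to $\ell(u)$ but whose parent is. Then $|F|=O(\log\nu)$, and each leaf lies in the subtree of exactly one $t\in F$. Put $A_{\ell(u)}=\{u\}$. For any other $t\in F$, let $A_t$ be the intersection of $B_t$ with the bag of its parent. If $\ell(x)$ lies in the subtree of $t$, every path from $x$ to $u$ meets $A_t$. Hence
\begin{equation}\label{eq:exit}
H^*(x,u)>d\iff H^*(a,u)>d\text{ for some }a\in\sigma_t(x,d)\cap A_t.
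\end{equation}
For every trie node $\alpha$ named $(t,\sigma)$ with $t\in F$, create the run
\[
\Bigl(I_\alpha,\ r,\ y,\ \min\bigl\{e,\max_{a\in\sigma\cap A_t}H^*(a,u)\bigr\}\Bigr),
\]
unless its degree is 0. The values $H^*(a,u)$ are available because $A_t$ lies in a bag on the path to $\ell(u)$. The slot $\pi(x,d)$ lies below exactly one of these nodes $\alpha$, and that node has $\sigma=\sigma_t(x,d)$. By~\eqref{eq:exit}, the degree assigned to it exceeds $d$ iff $\min\{H^*(x,u),e\}>d$. So the presentation is correct, and it has $O(\log^2\nu)$ runs per exit.

If $H$ is crisp, profiles do not depend on $d$. There are then no moves, and each $t$ occurs in $O(1)$ trie nodes.
\end{proof}

\begin{theorem}\label{thm:closure}
Let the edges of $G$ be given by a constant number of closure descriptions with disjoint sets of edge labels, each with a relation $H$ of bounded treewidth. Let $M$ be the total number of elements of the sets $W$, exits and label triples. The fuzzy partition of $G$ can be computed in Monte Carlo time $O(M\log^5M)$. If all the relations $H$ are crisp, it can be computed deterministically in time $O(M\log^4M)$.
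\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:tw} to each description, and then Theorem~\ref{thm:moving} or Theorem~\ref{thm:main}.
\end{proof}

\subsection{Regular Expressions, Silent Moves and Fuzzy Partitions}

Up to bisimilarity, the process of a regular expression $e$ is its position automaton, which is the process built in~\cite{KS}. Its states are an initial state and the occurrences of letters in $e$. The initial state has transitions to the members of $\mathit{first}(e)$, and an occurrence $p$ has transitions to the members of $\mathit{follow}(p)$. Each transition carries the letter of its target. The members of $\mathit{last}(e)$ accept, and so does the initial state if $e$ is \emph{nullable}, that is, matches the empty word. The three sets are given by the usual syntactic recursion. Bisimilar states must agree on acceptance.

\begin{corollary}
Bisimilarity of two regular expressions of total length $n$, over any alphabet, is decidable deterministically in time $O(n\log^4n)$.
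\end{corollary}

\begin{proof}
We write the recursion as a graph, in the manner of Chang and Paige~\cite{CP}. For every occurrence $f$ of a subexpression, take two nodes $f^-$ and $f^+$. The crisp relation $H$ has the following edges.
\begin{itemize}
\item For $f=g+h$: $f^-\to g^-$, $f^-\to h^-$, $g^+\to f^+$ and $h^+\to f^+$.
\item For $f=g\cdot h$: $f^-\to g^-$, $g^+\to h^-$ and $h^+\to f^+$. Add $f^-\to h^-$ if $g$ is nullable, and $g^+\to f^+$ if $h$ is nullable.
\item For $f=g^*$: $f^-\to g^-$, $g^+\to g^-$ and $g^+\to f^+$.
\end{itemize}
The syntax tree gives a tree decomposition of width at most 5. For letter occurrences $p$ and $q$, induction on $f$ shows that $f^-$ reaches $q^-$ iff $q\in\mathit{first}(f)$, and that $p^+$ reaches $f^+$ iff $p\in\mathit{last}(f)$. A path from $p^+$ to $q^-$ uses exactly one edge from a plus node to a minus node, contributed by a product or a star. Such a path therefore exists iff $q\in\mathit{follow}(p)$.

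Let $V$ consist of the nodes $e^-$ of the two expressions, all nodes $p^+$, and a new isolated node $z$. For each occurrence $q$ of a letter $a$, add the exit $(q^-,a,q^+,1)$. Express acceptance by exits with a new label to $z$: one from $e^+$, and one from $e^-$ if $e$ is nullable. Theorem~\ref{thm:closure} applies with $M=O(n)$.
\end{proof}

Now let $\tau\in\Sigma_E$ be a silent label, and write $E_r=E(\cdot,r,\cdot)$. The \emph{saturation} of $G$ replaces $E_\tau$ by $E_\tau^*$, and every other $E_r$ by the max-min composition $E_\tau^*\circ E_r\circ E_\tau^*$. For crisp transition systems, bisimilarity of the saturation is weak bisimilarity.

\begin{corollary}
Fix the sets of labels, and let the underlying graph of $G$ have bounded treewidth. The fuzzy partition of the saturation of $G$ is computable in Monte Carlo time $O(n\log^5n)$. For crisp $G$, weak bisimilarity is computable deterministically in time $O(n\log^4n)$.
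\end{corollary}

\begin{proof}
Take $W=V\times\Sigma_E$ and identify $x$ with $(x,\tau)$. Let $H$ contain a copy of $E_\tau$ on every layer $V\times\{r\}$, and put $H((x,\tau),(y,r))=E(x,r,y)$ for $r\ne\tau$. Multiplying each bag by $\Sigma_E$ shows that $H$ has bounded treewidth. The exits $((y,r),r,y,1)$, for all $y$ and $r$, describe the saturation.
\end{proof}

\begin{corollary}
Suppose that a constant number of the relations $E_r$ are given as fuzzy partitions, and that all other edges and all vertex labels are listed. If the input has size $M$, the fuzzy partition of $G$ is computable in Monte Carlo time $O(M\log^5M)$.
\end{corollary}

\begin{proof}
Given the tree of $E_r$, join every child to its parent in both directions, with the degree of the parent. Join every $x\in V$ to its leaf in both directions, with degree 1. This relation $H$ has treewidth at most 1, and $H^*$ agrees with $E_r$ on $V$. Use the exits $(y,r,y,1)$. The listed edges are the exits of one more description, in which $H$ is empty.
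\end{proof}

\section{Computing Bisimulations of Structured Dense Graphs}\label{sec:dense}

In this section, graphs are crisp, with one edge label and at most one label per vertex. Let $\suc(x)$ be the set of successors of $x$. Fix constants $c$ and $\delta\ge1$. A graph has \emph{exponent} $\delta$ if, for every non-empty $A\subseteq V$, there are at most $c|A|^\delta$ different \emph{traces} $\suc(x)\cap A$.

The next lemma is a variant of the sampling argument of Duraj, Konieczny and Pot\k{e}pa~\cite[Lemma~13]{DKP}. Draw vertices $y_1,y_2,\dots$ independently and uniformly. Put $A_j=\{y_1,\dots,y_{2^j}\}$ for $0\le j\le j^*=\lceil(\log_2n)/\delta\rceil$. Call an order $x_1,\dots,x_n$ \emph{sorted} if, for each $j$, the vertices with the same trace on $A_j$ are consecutive.

\begin{lemma}\label{lem:order}
Let $G$ have exponent $\delta$. For any constant $\gamma$, with probability at least $1-n^{-\gamma}$, every sorted order satisfies
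\[
\sum_{i<n}|\suc(x_i)\mathbin{\triangle}\suc(x_{i+1})|=O(n^{2-1/\delta}\log^2n).
\]
\end{lemma}

\begin{proof}
Put $\theta_j=(\gamma+3)\,2^{-j}n\ln n$. Two rows that differ in more than $\theta_j$ places have the same trace on $A_j$ with probability at most $n^{-\gamma-3}$. By the union bound, we may assume that this happens for no pair and no $j$.

Fewer than $c2^{j\delta}$ consecutive pairs are first separated by $A_j$. Each differs in at most $\theta_{j-1}$ places if $j\ge1$, and in at most $n$ places if $j=0$. So each $j$ contributes $O(2^{j(\delta-1)}n\log n)=O(n^{2-1/\delta}\log n)$. The pairs that are never separated contribute at most $n\theta_{j^*}$, which is of the same order.
\end{proof}

By Proposition~\ref{prop:ref} and Theorems~\ref{thm:main} and~\ref{thm:count}, it now suffices to find a sorted order and to list the differences of consecutive rows. A \emph{rectangle} is a set $I\times J$, where $I$ and $J$ are intervals of $V=\{1,\dots,n\}$.

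\begin{theorem}\label{thm:rect}
Let a graph of exponent $\delta$ be given by a partition of its edges into $M$ rectangles. Bisimilarity and color refinement can be computed in Monte Carlo time $\Ot(M+n^{2-1/\delta})$.
\end{theorem}

\begin{proof}
Give each vertex a random string of $O(\log n)$ bits. The fingerprint of a set is the exclusive-or of the strings of its elements. Sweep the rows and keep the current one in a persistent segment tree. Whenever a rectangle $I\times J$ begins or ends, complement the range $J$ lazily. After time $O((M+n)\log n)$, the fingerprint of $\suc(x)\cap J$ is available in time $O(\log n)$ for every $x$ and every interval $J$. Repeating this with zero strings outside $A_j$ gives the fingerprints of the traces on $A_j$. Only polynomially many sets are involved, so with high probability different ones have different fingerprints.

Sort the vertices lexicographically by the fingerprints of their traces on $A_0,\dots,A_{j^*}$. This gives a sorted order. To list the differences of two rows, descend from $V$ into those dyadic intervals on which their fingerprints differ. This takes time $O(\log^2n)$ per difference, and $O(\log n)$ if there is none. The first row is compared with the empty row. We abort if the time bound is exceeded.
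\end{proof}

By the Sauer--Shelah lemma, the theorem applies to every class of graphs of bounded VC-dimension. For graphs of bounded twin-width, the exponent is 1~\cite{BFLP}. Moreover, a contraction sequence of bounded width yields an order of the vertices and a partition of the edges into $O(n)$ bicliques whose sides are intervals~\cite{TW3}. Each such biclique is a pair of rectangles.

\begin{corollary}
For graphs of bounded twin-width, given by a partition of the edges into $O(n)$ interval bicliques, bisimilarity and color refinement take Monte Carlo time $\Ot(n)$.
\end{corollary}

\begin{theorem}
Fix an integer $\delta\ge2$ and a Boolean combination $\varphi(x,y)$ of polynomial inequalities in $x,y\in\mathbb R^\delta$. Given a set of $n$ points, bisimilarity and color refinement of the graph defined on it by $\varphi$ can be computed without error in expected time $\Ot(n^{2-1/\delta})$ on a real RAM. For unit disk graphs, the bound is $\Ot(n^{3/2})$.
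\end{theorem}

\begin{proof}
The trace of $x$ on $A$ is determined by the signs at $x$ of $O(|A|)$ polynomials of bounded degree in $\delta$ variables. There are $O(|A|^\delta)$ sign patterns~\cite{PR}, so the graph has exponent $\delta$. Evaluate $\varphi$ on $V\times A_{j^*}$ and sort the resulting bit strings. This gives a sorted order in time $\Ot(n^{1+1/\delta})$, which is within the bound because $\delta\ge2$.

For points $x$ and $x'$, the set $\suc(x)\mathbin{\triangle}\suc(x')$ consists of the input points in a semialgebraic range of constant complexity. After expected preprocessing time $O(n^{1+\varepsilon})$, a partition tree answers such a range query in time $\Ot(n^{1-1/\delta})$~\cite{AMS,MP}. It expresses the answer as a disjoint union of stored subsets, so the points can be listed in additional time linear in their number. Take $\varepsilon=1/2$ and make $n-1$ queries. Their expected total output is $\Ot(n^{2-1/\delta})$, by Lemma~\ref{lem:order} with $\gamma=2$ and the trivial bound $n^2$. The resulting reference encoding is exact for every choice of the sample.
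\end{proof}

\section{A Lower Bound for the Transposed Encoding}\label{sec:lower}

In the Orthogonal Vectors problem, we are given sets $A,B\subseteq\{0,1\}^q$ of $n$ vectors each. The question is whether some $a\in A$ and $b\in B$ have no common 1. The Orthogonal Vectors Conjecture states that, for no $\varepsilon>0$, can this be decided in time $n^{2-\varepsilon}q^{O(1)}$, even with randomization. It follows from the randomized Strong Exponential Time Hypothesis~\cite{Wil}.

\begin{theorem}\label{thm:lower}
Assume the Orthogonal Vectors Conjecture. Suppose that every set $\suc(x)$ is given as a union of disjoint intervals, and let $N$ be the number of vertices and intervals. For no $\varepsilon>0$ can bisimilarity of two vertices be decided in time $O(N^{2-\varepsilon})$. This holds even for crisp acyclic graphs with one edge label and no vertex labels.
\end{theorem}

\begin{proof}
Let $B=\{b^1,\dots,b^n\}$. Take a path $z_n\to\dots\to z_1$, whose vertices are pairwise non-bisimilar. Put
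\[
D_0=\{(0,t)\mid1\le t\le n\},\qquad D_j=\{(j,t)\mid b^t_j=1\}\quad(1\le j\le q).
\]
Give $(j,t)$ the single successor $z_t$. Then $(j,t)$ and $(j',t')$ are bisimilar iff $t=t'$. Add vertices $x_a$ for $a\in A$, and three vertices $x_*$, $u$ and $v$, with
\[
\suc(x_a)=\bigcup_{j:\,a_j=1}D_j,\quad\suc(x_*)=D_0,\quad
\suc(u)=\{x_*\}\cup\{x_a\mid a\in A\},\quad\suc(v)=\{x_*\}.
\]
Order the vertices so that every $D_j$ is an interval. The description has size $N=O(nq)$ and is built in linear time.

Every successor of $x_a$ is bisimilar to a successor of $x_*$. The converse holds iff every $b^t$ has a common 1 with $a$. Finally, $u$ and $v$ are bisimilar iff every $x_a$ is bisimilar to $x_*$, that is, iff there is no orthogonal pair. An $O(N^{2-\varepsilon})$ algorithm would thus contradict the conjecture.
\end{proof}

These graphs are unions of $O(N)$ disjoint rectangles of height one. Hence, under the same conjecture, no strongly subquadratic bound for bisimilarity is possible if the assumption on the exponent is dropped from Theorem~\ref{thm:rect}.

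\section{Conclusions}\label{sec:conc}

We have shown that bisimilarity, color refinement and the G\"odel fuzzy partition can be computed in time near-linear in the size of a run presentation. This removes the quadratic expansion for regular expressions, for silent moves under bounded treewidth and a fixed alphabet, and for several classes of dense graphs. Under the Orthogonal Vectors Conjecture, bisimilarity admits no comparable algorithm for the transposed encoding.

Two questions remain open. Our lower bound uses the fact that bisimilarity ignores multiplicities, so color refinement might still be near-linear for arbitrary unions of disjoint rectangles. Also, Theorem~\ref{thm:moving} uses randomness only to compare the signatures of vertices at a threshold, and we do not know whether this can be avoided.

\end{document}
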